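# Minimizing a quadratic with any sparsity pattern: the better of conjugate gradients and Hessian recovery is nearly optimal among deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are two standard ways to minimize a convex quadratic in $n$ variables whose Hessian has a known sparsity pattern and condition number at most $\kappa$. The conjugate gradient method ignores the pattern and reaches relative error $\varepsilon$ with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Alternatively, the Hessian can be recovered from $m$ gradient differences, where $m-1$ is the degeneracy of the pattern.

We show that for **every** pattern, every $\kappa\ge2$ and every $\varepsilon\le10^{-3}$, a deterministic method needs at least
$$c\min\{m_*,\ \sqrt\kappa\log(1/\varepsilon)\},\qquad m_*=\max\{m/(\log n)^{62},\ m^{1/34}\},$$
gradients in the worst case, where $c>0$ is an absolute constant. The better of the two strategies is therefore optimal up to a polylogarithmic factor. With at most $cm_*$ gradients, even the convergence factor of conjugate gradients cannot be improved, apart from a relative change of $1/\log n$ in $\kappa$.

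For randomized methods we show that the same factor is optimal in the Euclidean norm under a smaller budget, a fixed power of $m/\log^3n$.

**Keywords:** Sparse Hessian, conjugate gradients, quadratic termination, oracle complexity, degeneracy

## 1 Introduction

The model problem for any Newton-like method is
$$\underset{x}{\text{minimize}}\ \ f(x)=\tfrac12x^THx-b^Tx, \tag{1}$$
where $H$ is symmetric, $I\preceq H\preceq\kappa I$, and $H$ is accessible only through evaluations of $f$ and $\nabla f$. Suppose that the sparsity pattern is known. That is, a graph $G$ on the $n\ge2$ variables is given, and $H_{ij}=0$ whenever $i\ne j$ are not adjacent. We write $x^*=H^{-1}b$.

A *method* is given $G$, $\kappa$ and $b=-\nabla f(0)$. In round $l$ it chooses a matrix $\Delta_l$ of directions and receives the gradient differences $H\Delta_l$, which also determine the function values. After $k$ rounds, and at most $s\ge\max(k,1)$ directions in all, it returns a point $\hat x$. Its storage and arithmetic are unrestricted. The relative error $\|\hat x-x^*\|/\|x^*\|$ is measured in the Euclidean norm or in the norm $\|y\|_H=(y^THy)^{1/2}$.

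One strategy ignores $G$. After $k$ products, conjugate gradients has relative $H$-norm error at most $2\rho(\kappa)^k$, where
$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Chebyshev iteration satisfies this bound in both norms.

The other strategy recovers $H$, following Curtis, Powell and Reid [6] and Powell and Toint [16]. Let $m$ be the largest number of permitted entries in a column of the lower triangle, minimized over all orderings of the variables. Then $m-1$ is the degeneracy of $G$, the largest minimum degree of a subgraph. Fletcher, Grothey and Leyffer [8, Theorem 1] show that $H\Delta$ determines $H$ if every $m$ rows of $\Delta$ are independent. Hence $m$ differences solve (1) exactly. Related schemes are given by Fowkes, Gould and Scott [9], and Musco and Ramesh [12] show that recovery needs a number of products of order $m$.

The authors of [8] expected a method which uses the pattern to improve markedly on the limited memory method of Nocedal [15]. This raises a basic question. Each difference pair gives $n$ equations in at most $nm$ unknowns. Can such partial knowledge accelerate convergence *before* the Hessian is determined?

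For dense matrices the optimality of conjugate gradients is due to Nemirovski and Yudin [13], see also Nesterov [14]. Lower bounds for randomized methods are given by Braverman et al. [3], Dereziński, Epperly and Meyer [7] and Shamir [18], see also Chen et al. [4]. These arguments hide the solution by a rotation, which destroys sparsity. They apply to a dense block of $G$, but a pattern with large $m$ need not contain even a triangle or a 4-cycle. Mokhtari and Patitucci [11] give upper bounds that exploit a Hessian pattern and note the lack of corresponding lower bounds.

We show that in the worst case the answer is essentially no, whatever the pattern. A deterministic method cannot improve asymptotically on the factor $\rho(\kappa)$ until it has used enough gradients, up to a polylogarithmic factor, to recover $H$. The hard Hessians have a known constant diagonal. The error bounds depend on the number of rounds, so taking differences in batches does not help. The results are asymptotic, and no attempt is made to optimize the large exponents.

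Section 2 explains the construction and treats $s\le cm^{1/34}$, with no dependence on $n$. Section 3 proves the main result, for $s\le cm/(\log n)^{62}$. Section 4 treats randomized methods with a smaller budget, and Section 5 draws some conclusions. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. Unmarked norms are Euclidean or spectral, and $O(\cdot)$ applied to a vector or matrix bounds its norm.

## 2 A resisting oracle with a sparse Hessian

This section sets up the framework for both deterministic bounds and proves the simpler one.

### 2.1 Key idea

Fix $0<\rho<1$ and put
$$\zeta=\rho+1/\rho,\qquad \bar k=k+2,\qquad K=2\bar k-1 .$$
If $\rho=\rho(\kappa)$ then $(\zeta+2)/(\zeta-2)=\kappa$. By scaling, it is enough to construct $H$ with spectrum in a positive interval, fixed in advance, whose endpoints have ratio at most $\kappa$.

As in [13], the Hessian is built while the method runs. Round $l$ is answered using
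$$H_l=\zeta I-t_1V_1-\dots-t_lV_l ,$$
where the $V_i$ are symmetric and supported on the edges of $G$. Put $\Delta_{k+1}=\hat x$, and let later $\Delta_l$ be empty. We impose the hereditary conditions
$$V_l\Delta_i=0\qquad(i<l). \tag{2}$$
Then $H=H_K$ is consistent with all the answers, and $V_l\hat x=0$ for $l\ge\bar k$.

In the dense case one takes $V_l=v_lv_{l-1}^T+v_{l-1}v_l^T$ with orthonormal $v_l$. We imitate this using independent vectors $g_0,\dots,g_K$ of uniform random signs. The entry of $V_l$ on an edge $ij$ is roughly proportional to $g_l(i)g_{l-1}(j)$, corrected so as to satisfy (2).

A quantity is *known at time $l$* if it does not depend on $g_{l+1},\dots,g_K$. The vector $b$ will be known at time $0$ and $H_l$ at time $l$, so that $\Delta_l$ is known at time $l-1$. Consequently the conditions (2) on $V_l$ are known at time $l-2$, and are independent of both $g_{l-1}$ and $g_l$.

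Since the method is deterministic, one good outcome of the signs suffices. We extend the method arbitrarily, within its budget, to answers that come from no admissible $H$.

### 2.2 The tridiagonal model

Let $T$ be symmetric tridiagonal, with diagonal $\alpha_0,\dots,\alpha_K$ and entries $T_{l-1,l}=-u_l<0$. Define pivots $p_l$ and weights $\phi_l$ by $p_0=\alpha_0$, $\chi_0=1$ and
$$q_l=\frac{u_l^2}{p_{l-1}},\qquad p_l=\alpha_l-q_l,\qquad \chi_l=\frac{\chi_{l-1}u_l}{p_{l-1}},\qquad \phi_l=\frac{\chi_l^2}{p_l}.$$
Thus $\phi_l=\phi_{l-1}q_l/p_l$. Put $\Phi_l=\phi_l+\dots+\phi_K$. If the pivots are positive, the $LDL^T$ factorization gives
$$y^TTy=\sum_{l=0}^K\frac{(\chi_ly_l-\chi_{l+1}y_{l+1})^2}{\phi_l},\qquad (T^{-1})_{il}=\frac{\Phi_{\max(i,l)}}{\chi_i\chi_l}, \tag{3}$$
where the term $\chi_{K+1}y_{K+1}$ is zero.

Our model $J$ has $\alpha_l=\zeta$ and $u_l=\tau_l$, where $\tau_1=\sqrt{1+\rho^2}$ and $\tau_l=1$ for $l\ge2$. Its quantities carry bars:
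$$\bar p_0=\zeta,\qquad \bar p_l=1/\rho,\quad \bar\chi_l=\rho^l/\tau_1\quad(l\ge1),\qquad \bar\phi_l=\rho^{2l}/\zeta\quad(l\ge0).$$
The Schur test with the vector $(2^{-1/2},1,\dots,1)$ gives $\|\zeta I-J\|\le2$. Let $\bar x=J^{-1}e_0$.

**Lemma 1** *Let $H$ be positive definite. Suppose that $r_{\bar k},\dots,r_K$ are orthogonal to $\hat x$, form a matrix of norm at most 2, and satisfy $r_l^Tx^*\ge\bar x_l/2$. Suppose also that*
$$\|x^*\|\le4\|\bar x\|,\qquad b^Tx^*\le2\bar x_0,\qquad r_{\bar k}^TH^{-1}r_{\bar k}\le2(J^{-1})_{\bar k\bar k}.$$
*Then the relative error of $\hat x$ is at least $\rho^{k+2}/200$ in both norms.*

**Proof:**
By the Cauchy–Schwarz inequality and (3),
$$\|x^*-\hat x\|_H^2\ge\frac{(r_{\bar k}^Tx^*)^2}{r_{\bar k}^TH^{-1}r_{\bar k}}\ge\frac{\bar\Phi_{\bar k}}8\ge\frac{\rho^{2\bar k}\bar\Phi_0}{16}\ge\frac{\rho^{2\bar k}}{32}\|x^*\|_H^2 .$$
For the Euclidean norm let $y_l=\zeta^{-1}\rho^l\sum_{i=0}^{K-l}\rho^{2i}$, so that $y_l\le\bar x_l\le\sqrt2y_l$. The $y_l$ decrease, so the indices $l\le\bar k/2$ carry at least a quarter of $\|y\|^2$. For these indices $y_{l+\bar k}\ge\rho^{\bar k}y_l/4$. Hence
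$$\|x^*-\hat x\|^2\ge\tfrac1{16}\sum_{l\ge\bar k}\bar x_l^2\ge2^{-11}\rho^{2\bar k}\|\bar x\|^2\ge2^{-15}\rho^{2\bar k}\|x^*\|^2 .\qquad\square$$

### 2.3 A bound that does not depend on $n$

The next lemma enforces linear conditions without enlarging any entry.

**Lemma 2** *Let $F\subset\mathbb R^N$ be a subspace of dimension at most $t$, and let $g$ be a uniform sign vector. There is a vector $w\in[-1,1]^N$, depending on $g$, with $w\perp F$ and $\mathbb E(1-g^Tw/N)\le C(t/N)^{1/3}$.*

**Proof:**
We may assume $t=\dim F\ge1$. By linear programming duality the maximum of $g^Tw$ equals $\min_{y\in F}\|g-y\|_1$. Some minimizer is determined by $t$ coordinates on which it agrees with $g$. It therefore lies in a fixed set of at most $(2eN/t)^t$ vectors.

If $y'$ is $y$ clipped to $[-1,1]^N$, then $\|g-y\|_1\ge N-g^Ty'$. By the maximal inequality for subgaussian variables, the expected maximum of $g^Ty'$ over the fixed set is at most $\sqrt{2Nt\log(2eN/t)}$. $\square$

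**Theorem 1** *Let $G$ be any pattern, $\kappa>1$ and $s\le cm^{1/34}$. For every deterministic method there is an instance of (1) on which its relative error is at least $\rho(\kappa)^{k+2}/200$ in both norms.*

**Proof:**
*Layers.* Take a bipartite subgraph of minimum degree at least $(m-1)/2$, with sides $L$ and $R$, where $|R|\le|L|$. Let $D=\lceil C_0sK^{15}\rceil$ with $C_0$ large, and let $p=1/(DK^2)$. Since $K\le5s$, the hypothesis gives $p(m-1)/2\ge2D$.

Place each vertex of $R$ independently in one of the odd layers $1,3,\dots,K$, with probability $p$ for each layer, and otherwise discard it. By Chebyshev's inequality, a vertex of $L$ has fewer than $D$ neighbours in a given layer with probability at most $2/D$. By Markov's inequality we can fix a placement such that the odd layers have total size at most $4\bar kp|L|$, and at least half the vertices of $L$ have at least $D$ neighbours in every odd layer.

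Keep these vertices of $L$, with exactly $D$ edges from each to each odd layer. Before drawing the signs, split them at random into even layers $0,2,\dots,K-1$ of equal size $N\ge|L|/(4\bar k)$, discarding the remainder. Every odd layer $Y$ then has $|Y|\le16N/D$.

For an even layer $X$ and $j\in Y$, let $d_j^X$ count the kept edges from $j$ to $X$. Its mean does not depend on $X$, and its variance is at most its mean. Define unit vectors on $Y$ by
$$\pi^X_j=\sqrt{d_j^X/(DN)},\qquad \pi_j=\sqrt{\mathbb Ed_j^X/(DN)}.$$
Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we have $\mathbb E\|\pi^X-\pi\|^2\le|Y|/(DN)\le16/D^2$. On even layers put $\pi_i=N^{-1/2}$. Let $v_l$ have entries $g_l(i)\pi_i$ on layer $l$ and vanish elsewhere. Put $b=v_0$.

*The matrices $V_l$.* Let $X$ be the even one and $Y$ the odd one of the layers $l-1$ and $l$. On each kept edge $ij$ with $i\in X$ and $j\in Y$, give $V_l$ the entry $u_iw_{ij}/(Dd_j^X)^{1/2}$, where $u_i,w_{ij}\in[-1,1]$. Then $V_l=S_l+S_l^T$, where $S_l$ maps layer $l-1$ to layer $l$. The Cauchy–Schwarz inequality gives $\|S_l\|\le1$.

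Row $i\in X$ of (2) follows from at most $s+1$ linear conditions on $(w_{ij})_j\in\mathbb R^D$. Choose this vector by Lemma 2, using the signs on $Y$. The rows of (2) in $Y$ then impose at most $(s+1)|Y|$ linear conditions on $u\in\mathbb R^N$. These are independent of the signs on $X$, so $u$ can be chosen by Lemma 2 using those signs.

The inequality $1-xy\le(1-x)+(1-y)$ for $x,y\le1$, together with the bound on $\pi^X-\pi$, gives
$$\mathbb E\,(1-v_l^TS_lv_{l-1})\le C(s/D)^{1/3}.$$
Put $\nu=1/(4(K+1)^2)$. For large $C_0$ there is an outcome on which these $K$ nonnegative variables sum to at most $\nu^2/2$. On this outcome
$$\|S_lv_{l-1}-v_l\|\le\nu,\qquad\|S_l^Tv_l-v_{l-1}\|\le\nu. \tag{4}$$

*The error.* Take $\rho=\rho(\kappa)$, $t_l=\tau_l$ and $r_l=S_lv_{l-1}$. The blocks of $\zeta I-H$ are bounded in norm by the entries of $\zeta I-J$, so the spectrum of $H$ lies in $[\zeta-2,\zeta+2]$. By the Neumann series, the blocks of $H^{-1}$ are likewise bounded by the entries of $J^{-1}$. With (2), this gives every hypothesis of Lemma 1 except the lower bound on $r_l^Tx^*$.

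Expand $r_l^TH^{-1}v_0$ as a sum over walks from $0$ to $l$. By (4), a walk of length $t$ contributes at least $1-(t+1)\nu$ times its contribution to $(J^{-1})_{l0}$. Hence
$$r_l^Tx^*\ge\bar x_l-\nu\zeta(J^{-2})_{l0}.$$
By (3), $(J^{-2})_{l0}\le\bar x_l\operatorname{tr}J^{-1}$ and $\zeta\operatorname{tr}J^{-1}\le2(K+1)^2$. Thus $r_l^Tx^*\ge\bar x_l/2$. $\square$

## 3 A nearly optimal threshold

Dividing the graph into layers wastes most of its edges. In this section all the $V_l$ share the same edges, which causes two difficulties. Firstly, the corrections that enforce (2) must be small in spectral norm, whatever directions the method chooses. Secondly, even small corrections may be far larger than the smallest eigenvalue of $H$, so that a direct perturbation argument fails. These are dealt with in Sections 3.2 and 3.3 respectively.

### 3.1 Choosing a subgraph

For a subgraph with edge set $E$ and degrees $d_i$, and for $a\in\mathbb R^E$, let $M(a)$ be the symmetric matrix with entries $a_{ij}/\sqrt{d_id_j}$ on the edges and zeros elsewhere. Then $A=M(\mathbf 1)$ is the normalized adjacency matrix. The next lemma uses a standard extremal argument, compare Komlós and Szemerédi [10] and Tomon [19].

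**Lemma 3** *If $m\ge2$, then $G$ has a bipartite subgraph of minimum degree $d\ge cm$ for which $\pm1$ are simple eigenvalues of $A$ and all other eigenvalues have modulus at most $1-\gamma$, where $\gamma=c/\log^2n$.*

**Proof:**
Start from a bipartite subgraph of minimum degree at least $(m-1)/2$, and put $\alpha=1/\log_2n$. Choose an induced subgraph, with $N$ vertices and $e$ edges, which maximizes $e/N^{1+\alpha}$. Then $e/N\ge(m-1)/8$. Comparison with the subgraphs obtained by deleting one vertex shows that every degree is at least $e/N$.

Let $S$ have $xN\le N/2$ vertices and span $e(S)$ edges. By maximality $e(S)\le2^{-\alpha}ex$, and the complement spans at most $e(1-x)$ edges. The number of edges leaving $S$ is therefore at least $(2^\alpha-1)e(S)$, and hence at least $c\alpha\sum_{i\in S}d_i$. So the conductance $h$ is at least $c\alpha$. Cheeger's inequality $\lambda_2(A)\le1-h^2/2$ [5] and the symmetry of a bipartite spectrum complete the proof. $\square$

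We work on this subgraph, with $H=\zeta I$ and $b=0$ on the remaining variables. Its sides are numbered modulo 2. Let $\pi_l$ be the unit vector with entries proportional to $\sqrt{d_i}$ on side $l$ and zero elsewhere, so that $A\pi_l=\pi_{l+1}$. The signs $g_l$ are placed on side $l$, and $D_l=\operatorname{diag}(g_l)$ is zero on the other side.

### 3.2 The effect of the hereditary conditions

The equations $M(a)y=0$ may be arbitrarily ill-conditioned. The next lemma uses only the fact that each of them involves the edges at a single vertex.

**Lemma 4** *Given at most $\sigma$ vectors $y$, let $\mathcal N$ be the space of $a\in\mathbb R^E$ with $M(a)y=0$ for all of them. Let $\Psi$ be the orthogonal projector onto $\mathcal N^\perp$, and let $\mu\in\mathbb R^E$ be its diagonal. Then $\|M(\sqrt\mu)\|\le2\sqrt{\sigma/d}$.*

**Proof:**
The space $\mathcal N^\perp$ is spanned by vectors supported on stars, at most $\sigma$ for each vertex. Let $E'$ be a set of edges with $t$ endpoints in all. The principal submatrix of $\Psi$ on $E'$ has rank at most $\sigma t$ and norm at most 1, so $\sum_{e\in E'}\mu_e\le\sigma t$.

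By the max-flow min-cut theorem we can therefore split $\mu_{ij}=\mu_{i\to j}+\mu_{j\to i}$ into nonnegative parts with $\sum_j\mu_{i\to j}\le\sigma$ for every $i$. For unit vectors $x$ and $y$, summing over ordered adjacent pairs,
$$\sum\frac{\sqrt{\mu_{i\to j}}\,|x_iy_j|}{\sqrt{d_id_j}}\le\Big(\sum\frac{\mu_{i\to j}x_i^2}{d_i}\Big)^{1/2}\Big(\sum\frac{y_j^2}{d_j}\Big)^{1/2}\le\sqrt{\sigma/d}.$$
Now use $\sqrt{\mu_{ij}}\le\sqrt{\mu_{i\to j}}+\sqrt{\mu_{j\to i}}$. $\square$

Let $\mathcal N_l$ be such a space, defined by at most $\sigma$ vectors known at time $l-2$, and let $\Psi_l$ project onto $\mathcal N_l^\perp$. Put
$$b=D_0\pi_0,\qquad V_l=M\big((I-\Psi_l)a_l\big),\qquad (a_l)_{ij}=g_l(i)g_{l-1}(j), \tag{5}$$
where $i$ is the endpoint on side $l$.

We use three inequalities of Tropp. The first two follow from [20, Theorem 2.3], and the third is the matrix Chernoff bound of [21].

* **(M1)** Let $\epsilon_i$ be independent signs, and let $Y_i$ be $p\times q$ matrices depending only on earlier signs. With probability at least $1-(p+q)e^{-u}$, every partial sum for which $\|\sum Y_iY_i^T\|\le v$ and $\|\sum Y_i^TY_i\|\le v$ satisfies $\|\sum\epsilon_iY_i\|\le\sqrt{2vu}$.
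* **(M2)** Let $0\preceq Y_i\preceq\beta I$ be adapted $p\times p$ matrices with $\sum\mathbb E(Y_i\mid\text{past})\preceq vI$. Then $\|\sum Y_i\|\le2v+\beta u$ with probability at least $1-pe^{-u}$.
* **(M3)** Let $0\preceq Y_i\preceq\beta I$ be independent $p\times p$ matrices with $\sum\mathbb EY_i=I$, and let $0<x\le1$. Then $\|\sum Y_i-I\|\le x$ with probability at least $1-2pe^{-x^2/(3\beta)}$.

**Lemma 5** *Let $K+1\le\sigma\le d$, let $\theta=(\sigma/d)^{1/4}$, and suppose that $\eta=C\theta\log^{3/2}n\le1/2$. Let $t_l\in[0,2]$ be known at time $l-1$. Then for some outcome of the signs there are mutually orthogonal subspaces $X_0,\dots,X_K$ and unit vectors $v_l\in X_l$ such that*
$$V_l=S_l+S_l^T+F_l,\qquad S_l=v_lv_{l-1}^T+S_l',\qquad\|S_l'\|\le1-\gamma .$$
*Here, with $X_l'=X_l\cap v_l^\perp$, the matrix $S_l'$ maps $X_{l-1}'$ into $X_l'$ and vanishes on the orthogonal complement of $X'_{l-1}$. Moreover*
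$$\|b-v_0\|\le\eta,\qquad\max_l\|t_1F_1+\dots+t_lF_l\|\le\eta,\qquad\|[F_1\ \cdots\ F_K]\|\le\eta. \tag{6}$$

**Proof:**
All dimensions below, and the number of events considered, are polynomial in $n$. Taking $u=C\log n$ therefore makes all the estimates hold together with positive probability.

*Large eigenvalues of $A$.* Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus at least $\theta$. It is a function of $A^2$, so it splits into projectors $\Pi_l$ on the two sides. Also $\Pi_{ii}\le(A^2)_{ii}/\theta^2\le1/(d\theta^2)$.

On $\bigoplus_{l=0}^K\operatorname{range}\Pi_l$ define $W(y_0,\dots,y_K)=\sum D_ly_l$. Then $W^TW=\sum_iw_iw_i^T$, where the vectors $w_i=(g_l(i)\Pi_le_i)_l$ are independent. The sum has mean $I$, and $\|w_i\|^2\le(K+1)/(d\theta^2)\le\theta^2$. By (M3), the isometry $\widehat W=W(W^TW)^{-1/2}$ satisfies $\|W-\widehat W\|=O(\theta\sqrt{\log n})$.

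Let $E_l$ apply $A$ to summand $l-1$ and place the result in summand $l$. Let $X_l$ be the image of summand $l$ under $\widehat W$, let $v_l$ be the image of $\pi_l$ in that summand, and put $S_l=\widehat WE_l\widehat W^T$. These have the stated structure by Lemma 3, and $\|b-v_0\|\le\|W-\widehat W\|$.

Write $\tilde E_l=E_l+E_l^T$ and $F_l'=W\tilde E_lW^T-\widehat W\tilde E_l\widehat W^T$. The partial sums of $t_l\tilde E_l$ have norm at most 4, and $\sum\tilde E_l^2\preceq2I$. So the $F_l'$ satisfy the last two bounds of (6) with $O(\theta\sqrt{\log n})$ in place of $\eta$.

*The remainder.* Put $A'=A(I-\Pi)$. Since $WE_lW^T=D_lA\Pi D_{l-1}$, we have $F_l=F_l'+F_l''$ with
$$F_l''=\sum_{i,j}g_l(i)g_{l-1}(j)C_{ij},\qquad C_{ij}=A'_{ij}(e_ie_j^T+e_je_i^T)-M(\Psi_le_{ij}).$$
Here $i$ and $j$ run over sides $l$ and $l-1$. The vector $e_{ij}\in\mathbb R^E$ is the coordinate vector of the edge $ij$, or zero if there is no such edge. The $C_{ij}$ are known at time $l-2$. We claim that
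$$\sum_{i,j}C_{ij}^2\preceq\frac4dI,\qquad\Big\|\sum_{i,j}e_ie_j^T\otimes C_{ij}\Big\|\le4\theta. \tag{7}$$

The squares of the first terms of $C_{ij}$ sum to the diagonal part of $A'^2$, which is at most $I/d$. For the second terms, a projector does not increase a Frobenius norm, so
$$\sum\|M(\Psi_le_{ij})y\|^2\le\sum\|M(e_{ij})y\|^2\le\|y\|^2/d .$$
This proves the first claim.

In the second claim the first terms contribute at most $\|A'\|+\max|A'_{ij}|\le2\theta$. The second terms contribute the norm of $\sum_{f\in E}\Psi^f\otimes M(e_f)$, where $\Psi^f$ is column $f$ of $\Psi_l$ arranged as a matrix. Since $\|\Psi^f\|_F=\sqrt{\mu_f}$, this is a block matrix whose blocks are bounded in norm by the entries of $M(\sqrt\mu)$. By Lemma 4 its norm is at most $2\theta^2$. This proves (7).

Let $Y_{li}=\sum_jg_{l-1}(j)C_{ij}$ and $\Lambda_l=\sum_iY_{li}^2$. Conditionally on time $l-2$, the stack of the $Y_{li}$ is a signed sum of the block columns of $[C_{ij}]$. By (7) both variances in (M1) are at most $16\theta^2$, so $\|\Lambda_l\|\le C\theta^2\log n$. The conditional mean of $\Lambda_l$ is at most $4I/d$. Apply (M2), with $\Lambda_l$ replaced by zero when the norm bound fails, to get
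$$\Big\|\sum_l\Lambda_l\Big\|\le 8K/d+O(\theta^2\log^2n)=O(\theta^2\log^2n).$$

Finally $F_l''=\sum_ig_l(i)Y_{li}$, where $Y_{li}$ and $t_l$ are known at time $l-1$. Apply (M1) with the coefficients $t_lY_{li}$, and again with the coefficients $e_l^T\otimes Y_{li}$. All the variances are at most $4\|\sum\Lambda_l\|$. So the $F_l''$ satisfy the last two bounds of (6) with $O(\theta\log^{3/2}n)$ in place of $\eta$. $\square$

### 3.3 Controlling the chain

To prevent the errors $F_l$ from accumulating, we maintain an exactly tridiagonal reduction of $H_l$. Each $t_l$ is chosen to cancel the drift in its weights.

Start with $H_0=\zeta I$ and $r_0=b$. At time $l$ put $R_l=[r_0\cdots r_l]$ and define $z_l$ by
$$R_l^Tz_l=e_l,\qquad H_lz_l\in\operatorname{range}R_l .$$
Let $\mathcal N_{l+1}$ be defined by the columns of $\Delta_1,\dots,\Delta_l$ and by $z_0,\dots,z_{l-1}$. These are known at time $l-1$, and there are at most $\sigma=7s$ of them. With $V_{l+1}$ as in (5), define a unit vector $r_{l+1}$ and a number $\beta_{l+1}>0$ by
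$$\beta_{l+1}r_{l+1}=V_{l+1}z_l . \tag{8}$$

Since $V_jz_i=0$ for $j\ge i+2$, for $i<l$ we have
$$H_lz_i=H_iz_i-t_{i+1}\beta_{i+1}r_{i+1}\in\operatorname{range}R_{i+1}.$$
Hence, with $Z_l=[z_0\cdots z_l]$, the matrix $T_l=Z_l^TH_lZ_l$ is tridiagonal with $u_i=t_i\beta_i$. Only its last diagonal entry changes at a later time. Let $p_l'$ and $\phi_l'$ be its last pivot and last weight, and set
$$\omega_l=\bar\phi_{l+1}/\phi_l',\qquad t_{l+1}=\Big(\frac{\zeta p_l'\omega_l}{1+\omega_l}\Big)^{1/2}. \tag{9}$$

If a step is not uniquely defined, or gives a nonpositive pivot or a value $t_{l+1}>2$, we say that the construction *breaks down*. We then set all remaining $t_i$ and $z_i$ to zero. With this convention the $\mathcal N_l$ and $t_l$ meet the requirements of Lemma 5 for every outcome.

**Lemma 6** *Let $\zeta\le10$, $\delta=c_1\gamma^4$, $\xi=\delta/\gamma$ and $\eta\le c_1\delta\gamma^3$, where $c_1$ is a small absolute constant. On the outcome given by Lemma 5 there is no breakdown, the spectrum of $H=H_K$ lies in*
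$$[(1-C\xi)(\zeta-2),\ (1+C\xi)(\zeta+2)],$$
*and the hypotheses of Lemma 1 hold.*

**Proof:**
Let $U_l=[v_0\cdots v_l]$ and $Q_l=I-U_lU_l^T$. We prove by induction that
$$\|R_l-U_l\|\le\delta,\qquad|t_i/\tau_i-1|\le\gamma/2\quad(i\le l). \tag{10}$$
For $l=0$ this follows from (6). The constants below do not depend on $l$ or $c_1$, and terms with index $-1$ are zero.

*Step 1: the vector $z_l$.* Put $B_l=\zeta I-\sum_{i\le l}t_i(S_i'+S_i'^T)$. Since $t_i\|S_i'\|\le(1-\gamma/2)\tau_i$, we have $B_l\succeq(\zeta-2+\gamma)I$. Also
$$H_l=B_l-\sum_{i\le l}t_i(v_iv_{i-1}^T+v_{i-1}v_i^T)+O(\eta),\qquad Q_lH_l=B_lQ_l+O(\eta).$$
There are two consequences.

(a) If $R_l^Ty=0$, then $\|U_l^Ty\|\le\delta\|y\|$, and so $y^TH_ly\ge(\zeta-2+\gamma/2)\|y\|^2$.

(b) If $H_ly\in\operatorname{range}R_l$, then $\|Q_lR_l\|\le\delta$ gives $B_lQ_ly=O(\delta\|y\|)$. Hence $Q_ly=O(\xi\|y\|)$ and $y=U_lR_l^Ty+O(\xi\|y\|)$.

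By (a), $z_l$ exists and is unique, and by (b), $z_l=v_l+O(\xi)$. It follows that
$$z_l^TH_lz_l=\zeta+O(\xi),\qquad V_{l+1}z_l=v_{l+1}+O(\xi). \tag{11}$$
In particular $\beta_{l+1}=1+O(\xi)$ and $z_l^TV_{l+1}z_l=O(\xi)$. Moreover $H_lz_l=R_l(\zeta e_l-t_le_{l-1}+O(\xi))$. Put $\epsilon=\eta+\delta\xi$. Applying $Q_l$ gives
$$B_lQ_lz_l=Q_l(\zeta r_l-t_lr_{l-1})+O(\epsilon). \tag{12}$$

*Step 2: the number $t_{l+1}$.* Write $x\simeq y$ for $x=(1+O(\xi))y$. We claim that $\phi_i'\simeq\bar\phi_i$ and $p_i'\simeq\bar p_i$ for $i\le l$. For $i=0$ these are equalities.

Let $i<l$, and suppose only that $\phi_i'$ and $p_i'$ are within a factor 2 of their model values. As $\rho\ge1/10$, $\omega_i$ then lies between positive absolute constants. By (11) the final values satisfy $p_i\simeq p_i'$, $\phi_i\simeq\phi_i'$ and $u_{i+1}\simeq t_{i+1}$. So (9) gives
$$q_{i+1}\simeq\frac{\zeta\omega_i}{1+\omega_i},\qquad p_{i+1}'\simeq\frac{\zeta}{1+\omega_i},\qquad\phi_{i+1}'=\frac{\phi_iq_{i+1}}{p'_{i+1}}\simeq\phi_i'\omega_i=\bar\phi_{i+1}.$$
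The constants here do not depend on earlier errors, so nothing accumulates. Consequently $\omega_i\simeq\rho^2$ and $p_{i+1}'\simeq1/\rho$, which proves the claim.

Now (9) gives $t_{l+1}^2\simeq\rho\bar p_l=\tau_{l+1}^2$. For small $c_1$ this proves the second part of (10) at $l+1$.

*Step 3: the vector $r_{l+1}$.* By (8),
$$\beta_ir_i=S_iz_{i-1}+S_i^Tz_{i-1}+F_iz_{i-1}, \tag{13}$$
where the first two terms lie in $X_i$ and $X_{i-1}$. Together with (6), this shows that the components of $r_l$ and $r_{l-1}$ in $X_{l+1}$ are $O(\eta)$. On $X_{l+1}$ we have $B_l=\zeta I$, so (12) gives $S_{l+1}^Tz_l=O(\epsilon)$. Thus $r_{l+1}$ is within $O(\epsilon)$ of $X_{l+1}$, and the same holds at every earlier index.

Let $h_i$ be the component of $r_i$ in $X_i'$. By (12) and (13), using $\xi^2\le\epsilon/\gamma$ to remove the factor $\beta_{l+1}$,
$$h_{l+1}=S_{l+1}'B_l^{-1}(\zeta h_l-t_lh_{l-1})+O(\epsilon/\gamma).$$
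The matrix $B_l$ is block tridiagonal on $X_0'\oplus\dots\oplus X_l'$. The last diagonal block of its inverse satisfies
$$\Theta_0=I/\zeta,\qquad\Theta_l=(\zeta I-t_l^2S_l'\Theta_{l-1}S_l'^T)^{-1},$$
and the block to its left is $t_l\Theta_lS_l'\Theta_{l-1}$. Since $t_i\|S_i'\|\le\tau_i$, induction gives $\|\Theta_l\|\le1/\bar p_l\le\rho$. So $L_l=S_{l+1}'\Theta_l$ has norm at most $(1-\gamma)\rho$, and
$$h_{l+1}=L_l(\zeta h_l-L_{l-1}h_{l-1})+O(\epsilon/\gamma).$$
Here a factor $t_l^2$ has been replaced by 1. This costs $O(\xi\delta)$ if $l\ge2$, and $O(\eta)$ if $l=1$ because $h_0=O(\eta)$.

Because $\zeta=\rho+1/\rho$, the recurrence factors. The vectors $y_l=h_l-\rho L_{l-1}h_{l-1}$ satisfy
$$y_{l+1}=\rho^{-1}L_ly_l+O(\epsilon/\gamma).$$
Both first order recurrences contract by the factor $1-\gamma$. Hence $y_i=O(\epsilon/\gamma^2)$ and $h_i=O(\epsilon/\gamma^3)$ for $i\le l+1$. As $r_i$ is a unit vector with $r_i^Tv_i>0$, we obtain $r_i-v_i=O(\epsilon/\gamma^3)$.

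To pass from columns to the matrix, split $r_i-v_i$ according to (13).

* The pieces $S_iz_{i-1}/\beta_i-v_i$ are $O(\epsilon/\gamma^3)$ and mutually orthogonal.
* The pieces $S_i^Tz_{i-1}/\beta_i$ are $O(\epsilon)$ and mutually orthogonal.
* The pieces $F_iz_{i-1}/\beta_i$, with the column $r_0-v_0$, form a matrix of norm $O(\eta)$ by (6).

Therefore $\|R_{l+1}-U_{l+1}\|=O(\epsilon/\gamma^3)=O(c_1\delta)$. This is at most $\delta$ for small $c_1$, which completes the induction.

*Step 4: conclusion.* Drop the subscript $K$. By Step 2 the numbers $p_l$, $\phi_l$ and $\chi_l=\sqrt{p_l\phi_l}$ of $T$ agree with those of $J$ up to factors $1+O(\xi)$. By (3),
$$T\succeq(1-O(\xi))(\zeta-2)I,\qquad T^{-1}\simeq J^{-1}\ \text{entrywise}.$$
The definition of $z_l$, together with (8), (11) and $V_lz_i=0$ for $i\le l-2$, shows that $Z^Tr_0=e_0$ and that $Z^Tr_l-e_l$ is an $O(\xi)$ multiple of $e_{l-1}$.

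So any vector can be written as $y=Zw+y'$ with $R^Ty'=0$. The two parts are $H$-orthogonal because $HZw\in\operatorname{range}R$. By (a) and (b), $\|Zw\|\simeq\|w\|$ and $|y'^TZw|=O(\xi)\|y'\|\|w\|$. Hence
$$y^THy=w^TTw+y'^THy'\ge(1-O(\xi))(\zeta-2)\|y\|^2 .$$
The upper bound on the spectrum follows from $t_l\simeq\tau_l$, $\|S_l\|\le1$ and (6).

Finally, $HZ$ and $R$ have the same range, so $R^TH^{-1}R=(R^TZ)T^{-1}(Z^TR)$. Neighbouring entries of $J^{-1}$ have bounded ratio, by (3) and $\rho\ge1/10$. Therefore $R^TH^{-1}R\simeq J^{-1}$ entrywise. In particular $R^Tx^*\simeq\bar x$ entrywise, and $\|x^*\|\simeq\|\bar x\|$ by (b). For $l\ge\bar k$ we have $r_l\perp\hat x$ by (2) and (8). These facts and (10) give the hypotheses of Lemma 1. $\square$

### 3.4 The complexity of sparse quadratic minimization

**Theorem 2** *Let $G$ be any pattern, $\kappa\ge2$ and $s\le cm/(\log n)^{62}$. Put $\kappa_0=\kappa/(1+1/\log n)$. For every deterministic method there is an instance of (1) on which its relative error is at least $\rho(\kappa_0)^{k+2}/200$ in both norms.*

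**Proof:**
Since $s\ge1$ and $m\le n$, a small $c$ forces $m$ and $n$ to be large. Then $\kappa_0\ge3/2$, so $\rho=\rho(\kappa_0)$ gives $\zeta\le10$. With $\sigma=7s$, the number $\eta$ in Lemma 5 is
$$O\big((s/m)^{1/4}\log^{3/2}n\big)=O(c^{1/4}\log^{-14}n).$$
This is at most $c_1^2\gamma^7$ for small $c$, so Lemma 6 applies. The endpoints of its interval have ratio $(1+O(\xi))\kappa_0\le\kappa$. Now apply Lemma 1. $\square$

Let $Q(G,\kappa,\varepsilon)$ be the least number of gradient differences with which a deterministic method guarantees relative error $\varepsilon$, in whichever of the two norms is chosen.

**Corollary** *Let $m_*=\max\{m/(\log n)^{62},m^{1/34}\}$. For every pattern $G$, every $\kappa\ge2$ and every $0<\varepsilon\le10^{-3}$,*
$$c\min\{m_*,\ \sqrt\kappa\log(1/\varepsilon)\}\ \le\ Q(G,\kappa,\varepsilon)\ \le\ \min\{m,\ \lceil\tfrac12\sqrt\kappa\log(2/\varepsilon)\rceil\}.$$

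**Proof:**
The upper bounds come from [8], with a Vandermonde matrix $\Delta$, and from Chebyshev iteration. Comparing $H=I$ with $H=2I$ shows that $Q\ge1$. If $Q\le cm_*$, then Theorem 1 or Theorem 2 gives $200\varepsilon\ge\rho(\kappa_0)^{Q+2}\ge\exp(-CQ/\sqrt\kappa)$. $\square$

**Example: A pattern without dense blocks**
Let $G$ be the incidence graph of a projective plane of order $q$, so that $n=2(q^2+q+1)$ and $m=q+2$. It has no triangle and no 4-cycle, so restriction to a dense block gives no useful bound. Theorem 2 shows that the conjugate gradient factor is asymptotically optimal among deterministic methods for $cq/(\log q)^{62}$ steps. With $q+2$ differences the problem can be solved exactly.

## 4 Randomized methods

The instances above depend on the directions that the method chooses. In this section a single distribution of instances is shown to defeat all measurable randomized methods, under a smaller budget. The proof adapts the Gaussian conditioning technique of Bolthausen [2] to a sparse matrix and arbitrary additional directions.

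Two published results are used.

* A graph on at most $n$ vertices with average degree at least $Cr^2\log n$ has an $r$-regular subgraph (Pyber [17]).
* On such a subgraph, if $a\in\mathbb R^E$ is standard Gaussian and $0<x\le1/2$, then $\mathbb E\|M(a)\|\le2(1+x)+C\sqrt{\log n/(rx)}$ (Bandeira and van Handel [1, Theorem 1.1]).

**Theorem 3** *Let $G$ be any pattern, $\kappa\ge2$ and $s\le c(m/\log^3n)^c$. There is a distribution of instances of (1), depending only on $G$, $\kappa$, $k$ and $s$, on which every randomized method satisfies*
$$\|\hat x-x^*\|\ge\tfrac14\rho(\kappa)^{k+1}\|x^*\|$$
*with probability at least $0.9$.*

**Proof:**
Condition on the random choices of the method. In this proof put $k_1=k+1$, $K=C_0k_1^2$ and $\sigma=s+2K$, where $C_0$ is a large integer. Take an $r$-regular subgraph on $N$ vertices, where $r=\lceil(2s)^{C_1}\log n\rceil$ and $C_1$ is large in terms of $C_0$.

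Let $A=M(a)$ with $a$ standard Gaussian, and let $b\sim N(0,I/N)$ be independent of $a$. Put
$$\rho_1=\rho(\kappa)e^{-1/k_1},\qquad H=(\rho_1+1/\rho_1)I-A .$$
By [1] and Gaussian concentration, $\|A\|\le2+K^{-2}$ with probability at least $0.99$. With $\zeta=\rho(\kappa)+1/\rho(\kappa)$ we have $\rho_1+1/\rho_1\ge\zeta\cosh(1/k_1)$. So on this event the spectrum of $H$ lies in a fixed interval with ratio $\kappa$. The required distribution is obtained by conditioning on the event, but we calculate without conditioning.

Let $w_{-1}=0$, $w_0=b$ and $w_{l+1}=Aw_l-w_{l-1}$. Then $w_l=U_l(A/2)b$, where $U_l$ now denotes the Chebyshev polynomial of the second kind. We show that the $w_l$ are close to independent Gaussian vectors $g_l$, starting from $g_{-1}=0$ and $g_0=b$.

*Construction of $g_l$.* At time $l\ge1$ reveal $A\Delta_l$ (if $l\le k$), $Aw_{l-1}$ and $Ag_{l-1}$. Let $\mathcal N_l$ and $\Psi_l$ be defined as in Lemma 4 by the vectors multiplied before time $l$. They are known at time $l-2$, and $\Psi_l$ has rank at most $\sigma N$. Given everything up to time $l-1$, the vector $\Psi_la$ is known and $(I-\Psi_l)a$ is standard Gaussian on $\mathcal N_l$. Put $V_l=M((I-\Psi_l)a)$. We use repeatedly that
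$$\mathbb E\|M(a')g\|^2=2\|a'\|^2/(rN)\qquad\text{for fixed }a'\text{ and }g\sim N(0,I/N). \tag{14}$$

Conditionally, $V_lg_{l-1}$ is Gaussian with covariance $\Sigma=L(I-\Psi_l)L^T$, where $La'=M(a')g_{l-1}$. Using independent noise in the kernel of $\Sigma$, write $V_lg_{l-1}=(N\Sigma)^{1/2}g_l$, where $g_l\sim N(0,I/N)$ is independent of the past. With $\|\cdot\|_*$ denoting the trace norm,
$$\mathbb E\|V_lg_{l-1}-g_l\|^2\le\mathbb E\|\Sigma-I/N\|_*\le\mathbb E\operatorname{tr}(L\Psi_lL^T)+\sqrt N\,\mathbb E\|LL^T-I/N\|_F .$$
The first term on the right is at most $2\sigma/r$ by (14). The matrix $LL^T$ has diagonal entries $r^{-1}\sum_{j\sim i}g_{l-1}(j)^2$ and edge entries $g_{l-1}(i)g_{l-1}(j)/r$. Hence $\mathbb E\|LL^T-I/N\|_F^2=3/(rN)$, and
$$\mathbb E\|V_lg_{l-1}-g_l\|^2=O(\psi),\qquad\psi=\sigma/r+r^{-1/2}. \tag{15}$$

*The recurrence.* We claim that $f_l=Ag_l-g_{l+1}-g_{l-1}$ satisfies $\mathbb E\|f_l\|^2=O(\psi)$ for $l<K$. For $l=0$ this is (15), since $V_1=A$. For $l\ge1$ write
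$$Ag_l=V_{l+1}g_l+(V_l-V_{l+1})g_l+M(\Psi_la)g_l .$$
The first term is close to $g_{l+1}$ by (15). The last has mean square at most $2\sigma/r$ by (14), since $\mathbb E\|\Psi_la\|^2=|E|-\mathbb E\dim\mathcal N_l\le\sigma N$.

For the middle term, condition on time $l-1$. Its entries are bilinear in the jointly Gaussian vectors $(\Psi_{l+1}-\Psi_l)a$ and $g_l$. The variance of such a form is at most twice the second moment it would have if the two vectors were independent. By (14) the total variance is therefore at most $4\sigma/r$. Since $V_{l+1}$ is centred and conditionally independent of $g_l$, the conditional mean is
$$\mathbb E(V_l^2)g_{l-1}+\mathbb E\,V_l(g_l-V_lg_{l-1}).$$
The matrix $I-\mathbb E(V_l^2)$ lies between $0$ and $I$, has trace at most $2\sigma N/r$, and is known at time $l-2$. So the first summand differs from $g_{l-1}$ by at most $2\sigma/r$ in mean square. The second has mean square $O(\psi)$ by (15) and the Cauchy–Schwarz inequality. This proves the claim.

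*The error.* When $\|A\|\le2+K^{-2}$ we have $\|U_l(A/2)\|\le(l+1)e^{l/K}$. Hence, for $l\le K$,
$$\|w_l-g_l\|=\Big\|\sum_{i<l}U_{l-1-i}(A/2)f_i\Big\|\le3K^2\max_{i<K}\|f_i\| .$$
The generating function of the $U_l$ gives $x^*=\sum_{l\ge0}\rho_1^{l+1}w_l$. Therefore
$$x^*-\hat x=\rho_1^{k_1}(y-p),\qquad y=\sum_{l\ge0}\rho_1^{l+1}w_{k_1+l},$$
where $p$ is known at time $k$.

Truncate the series for $x^*$ and $y$ at $l=K-k_1$, replace each $w$ by the corresponding $g$, and call the results $x^\circ$ and $y^\circ$. Since $\rho_1\le e^{-1/k_1}$, the truncation errors are arbitrarily small multiples of $\|b\|$ for large $C_0$, uniformly in $k$. By Markov's inequality, the replacement errors are $O(K^4\sqrt\psi)$ with probability at least $0.98$, and this is arbitrarily small for large $C_1$.

Both $x^\circ$ and $y^\circ$ have law $N(0,vI/N)$ with the same $v\ge\rho_1^2\ge c$, and $y^\circ$ is independent of $p$. As $N>r$ is large, $\|x^\circ\|$ and the norm of the component of $y^\circ$ orthogonal to $p$ both concentrate at $\sqrt v$. So with probability at least $0.9$ the bound on $\|A\|$ holds and $\|y-p\|\ge0.9\|x^*\|$. Conditioning on that bound can only increase this probability. Finally $\rho_1^{k_1}=\rho(\kappa)^{k+1}/e$. $\square$

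## 5 Conclusions

For every sparsity pattern, the worst-case number of gradients that a deterministic method needs for (1) is now known up to a polylogarithmic factor, when $\kappa\ge2$ and $\varepsilon\le10^{-3}$. It is known up to a constant when $\sqrt\kappa\log(1/\varepsilon)\le m_*$. The number $m$, which appears in [8] as a bound for quadratic termination, is also roughly the point at which the pattern first becomes useful.

The lower bounds apply to every class of functions that contains the quadratics with the given pattern. For instance, taking $\kappa=k^2$ with $2\le k\le s\le cm_*$ gives an instance with
$$f(\hat x)-f(x^*)\ge c\|H\|\|x^*\|^2/k^2 .$$
Thus the classical deterministic lower bound for smooth convex minimization [13, 14] also holds on every pattern within this budget.

Two gaps remain. We do not know whether the power of $\log n$ in Theorem 2 can be removed. Nor do we know whether Theorem 3 extends to budgets nearly linear in $m$, so randomization might still help between a small power of $m$ and $m$ itself.

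## References

[1] A.S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Annals of Probability, 44:2479–2506, 2016.

[2] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics, 325:333–366, 2014.

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Conference on Learning Theory, 2020.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[5] F.R.K. Chung, *Spectral Graph Theory*, American Mathematical Society, 1997.

[6] A.R. Curtis, M.J.D. Powell and J.K. Reid, *On the estimation of sparse Jacobian matrices*, Journal of the Institute of Mathematics and its Applications, 13:117–120, 1974.

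[7] M. Dereziński, E.N. Epperly and R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, Conference on Learning Theory, 2026, arXiv:2602.04842.

[8] R. Fletcher, A. Grothey and S. Leyffer, *Computing sparse Hessian and Jacobian approximations with optimal hereditary properties*, in Large-Scale Optimization with Applications, Springer, New York, 1997.

[9] J.M. Fowkes, N.I.M. Gould and J.A. Scott, *Approximating large-scale Hessian matrices using secant equations*, ACM Transactions on Mathematical Software, 51(2):9, 2025.

[10] J. Komlós and E. Szemerédi, *Topological cliques in graphs*, Combinatorics, Probability and Computing, 3:247–256, 1994.

[11] A. Mokhtari and F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608, 2026.

[12] C. Musco and I. Ramesh, *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179, 2026.

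[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[15] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Mathematics of Computation, 35:773–782, 1980.

[16] M.J.D. Powell and Ph.L. Toint, *On the estimation of sparse Hessian matrices*, SIAM Journal on Numerical Analysis, 16:1060–1074, 1979.

[17] L. Pyber, *Regular subgraphs of dense graphs*, Combinatorica, 5:347–349, 1985.

[18] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[19] I. Tomon, *Robust (rainbow) subdivisions and simplicial cycles*, Advances in Combinatorics, 2024.

[20] J.A. Tropp, *Freedman's inequality for matrix martingales*, Electronic Communications in Probability, 16:262–270, 2011.

[21] J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics, 12:389–434, 2012.
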